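# A Log-Concavity Dichotomy for Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model ranks alternatives after adding independent noise to their scores. Azari Soufiani, Parkes and Xia proved that the log-likelihood is concave in the scores when the noise has a log-concave density. This paper turns that sufficient condition into a classification of all atomless noise laws, with no assumption on smoothness, moments or support. Log-concavity is necessary for concavity. For every other law, rankings of bounded length can produce exponentially many spurious local maxima, and even approximate maximum likelihood ranking is NP-hard. We also determine exactly which laws always give a unique estimate under Ford's connectivity condition. For Cauchy and Student noise, hardness persists, under randomized reductions, when every agent ranks every alternative.

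## 1 Introduction

The maximum likelihood approach to social choice treats votes as noisy observations of an underlying truth. Each noise model then defines a voting rule, whose usefulness depends on whether the maximum likelihood estimate (MLE) is unique and can be computed. Condorcet's model leads to Kemeny's rule [21], which is NP-hard [4].

A *random utility model* (RUM) [20] gives each alternative a real score, and each agent orders the alternatives by score plus noise. Gumbel noise yields the Plackett-Luce model. There the log-likelihood is concave, and the MLE is unique under a connectivity condition due to Ford [10, 12].

Azari Soufiani, Parkes and Xia [2] extended concavity to all log-concave noise densities, and showed that Ford's condition bounds the set of maximizers. Later work obtained strict concavity under stronger hypotheses. Zhao and Xia [22] proved it for composite likelihoods built from pairwise comparisons, assuming strict log-concavity. Sablica, Hornik and Rusch [17] proved it for a broad class of categorical models that includes rankings and allows dependent noise. They require a positive and strictly log-concave density, which excludes Laplace noise.

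These conditions on the noise are only sufficient. They leave open whether some other law has an equally well-behaved likelihood. Such a law is plausible, because ranking probabilities smooth the density, and Example 1 shows that one exists for pairwise data. The introduction of [2] also lists Cauchy noise among its examples, although that density is not log-concave. Multiple maxima are familiar when a location parameter is estimated from real-valued observations [7, 16], but we know of no converse or general hardness theorem for the location family of RUMs.

### 1.1 Our Contributions

Theorems 1, 2 and 3 classify every atomless law, used as the common noise law of all alternatives. The table refers to data satisfying Ford's condition.

| Noise law | Log-likelihood | MLE |
|---|---|---|
| Log-concave, supported on $\mathbb R$, or on a half-line without an exactly exponential tail | Strictly concave modulo shifts | Always unique |
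| Any other log-concave law | Concave | Not always unique |
| Not log-concave | Can have exponentially many spurious local maxima | Not always unique, and NP-hard to approximate |

The classification allows agents to rank subsets of the alternatives, as in [11]. We prove three further statements for data consisting only of total orders, the main setting of [2].

- Concavity is still equivalent to log-concavity (Theorem 1).
- So is the absence of spurious local maxima, among positive continuous densities that are symmetric or satisfy a mild tail condition (Theorem 4).
- For Cauchy and Student noise, estimation is hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5).

We do not settle whether the last two statements extend to every law. All negative results concern worst-case data.

The hardness proof borrows a strategy from valued constraint satisfaction [6, 19]: study the functions expressible by gadgets, isolate a two-point domain, and encode maximum cut. A related contrast between convex and particular nonconvex potentials is known in image labeling [5, 13]. Here the domain is continuous, and the only information about the noise is that log-concavity fails. The use of the equality case of the Prékopa-Leindler inequality in Theorem 2 follows Zhao and Xia [22].

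## 2 RUMs and Location Families

There are $m$ alternatives, and alternative $j$ has utility $X_j=\theta_j+\zeta_j$. The noise terms $\zeta_j$ are independent, with fixed atomless laws $\mu_j$. This model is called a *location family*. A law is *log-concave* if it has a log-concave density.

A *ranking* $\pi$ is an ordered list of $k\ge2$ distinct alternatives, and says nothing about the others. It is a *total order* if $k=m$. A *profile* $D=(\pi^1,\dots,\pi^n)$ is a list of rankings, with repetitions written out. Put
$$
P_\theta(\pi)=\Pr(X_{\pi(1)}>\dots>X_{\pi(k)}),\qquad l(\theta;D)=\sum_{i=1}^n\log P_\theta(\pi^i).
$$
Both are unchanged by a *shift*, which adds one constant to all scores. Uniqueness always means uniqueness up to shifts. A local maximum is required to have finite value, and it is *spurious* if it is not global.

**Condition 1 (Ford [10]).** *For every nonempty proper subset of the alternatives, some ranking in $D$ places a member above a nonmember.*

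When all $\mu_j$ equal one law $\mu$, write $F$ for its distribution function and $G$ for that of $\zeta_2-\zeta_1$. Then $G$ is continuous and $G(-t)=1-G(t)$. Also $G(t)>1/2$ for $t>0$, because some interval of length $t$ has positive $\mu$-measure. Hence
$$
\gamma(t)=\log\big(4G(t)(1-G(t))\big)
$$
is even, nonincreasing in $|t|$, and zero only at $t=0$. It may take the value $-\infty$.

Each $P_\theta(\pi)$ is uniformly continuous in $\theta$, since the noise differences have uniformly continuous distribution functions. If $\theta$ has *spread* $R=\max_j\theta_j-\min_j\theta_j$, the sorted scores have a gap of at least $R/(m-1)$. Under Condition 1 some ranking reverses a pair across this gap. So, as in [2],
$$
e^{l(\theta;D)}\to0\quad\text{as }R\to\infty. \tag{1}
$$
An MLE therefore exists whenever $l$ is finite somewhere. For a common noise law, $l$ is finite at $\theta=0$.

**Example 1 (pairwise data do not detect log-concavity).** Let $\mu=\frac12N(-a,1)+\frac12N(a,1)$ with $a=6/5$. Its log-density has second derivative $a^2-1>0$ at zero. With $E=e^{a^2}$, the density of $\zeta_2-\zeta_1$ is proportional to $e^{-t^2/4}(E+\cosh at)$. The second derivative of its logarithm is
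$$
-\frac12+a^2\frac{1+E\cosh at}{(E+\cosh at)^2}\le-\frac12+a^2\Big(\frac14+\frac1{(E+1)^2}\Big)<0.
$$
Thus $G$ is log-concave, and every profile of pairwise comparisons has a concave log-likelihood. By Theorem 3, estimation from longer rankings is nevertheless NP-hard.

## 3 Concavity and Uniqueness

We first show that the hypothesis of [2, Theorem 1] is necessary, both for concavity and for the global optimality that concavity provides.

**Theorem 1.** *Let $\mathcal M$ be a set of atomless laws on $\mathbb R$. Consider all location families, with any number of alternatives, whose noise laws belong to $\mathcal M$. The following are equivalent.*

*(a) Every law in $\mathcal M$ is log-concave.*

*(b) In every such family, $l(\cdot;D)$ is concave for every profile of total orders.*

*(c) In every such family, no profile satisfying Condition 1 has a spurious local maximum.*

**Proof.** Under (a), $P_\theta(\pi)$ is the integral over $x$ of a function that is jointly log-concave in $(x,\theta)$. Marginals of log-concave functions are log-concave [15], so $l$ is concave for every profile. This is the result of [2], and it gives (b) and (c).

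For the converses, give all alternatives the same law $\mu\in\mathcal M$. The implication (c)$\Rightarrow$(a) follows from Theorem 3(a), proved in Section 4. For (b)$\Rightarrow$(a), define
$$
h_{r,s}(t)=\mathbb E\big[F(t+\zeta)^r(1-F(t+\zeta))^s\big],\qquad r,s\ge1.
$$
Take a total order in which one alternative has $s$ others above it and $r$ below it. If that alternative has score $t$ and the rest have score $0$, the order has probability $h_{r,s}(t)/(r!\,s!)$. So the following lemma suffices.

**Lemma 1.** *If every $h_{r,s}$ is log-concave, then $\mu$ is log-concave.*

*Proof.* The function $h_{1,1}$ is log-concave, positive at zero and vanishes at infinity, so it is integrable. By Fubini's theorem, $\int F(1-F)\,dy=\int h_{1,1}\,dt<\infty$.

Choose $p\in(0,1)$ such that $F^{-1}(\{p\})$ is a single point $y_0$. This excludes only countably many $p$. Set
$$
r=1+\lfloor pK\rfloor,\qquad s=K+2-r,\qquad w_K=F^r(1-F)^s.
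$$
Then $w_K=F(1-F)\,b_K^K$, where $b_K\to b=F^p(1-F)^{1-p}$ uniformly as $K\to\infty$.

Fix a neighborhood of $y_0$. For some small $\eta>0$ and all large $K$, we have $b_K\le b(y_0)-2\eta$ outside it, and $b_K\ge b(y_0)-\eta$ on a fixed smaller neighborhood. Since $F(1-F)$ is integrable, a random variable $W_K$ with density proportional to $w_K$ converges in probability to $y_0$.

For an independent $\zeta\sim\mu$, the density of $W_K-\zeta$ is proportional to $h_{r,s}$, and so is log-concave. A weak limit of log-concave laws on $\mathbb R$ is log-concave or a point mass (see [18]). The limit $y_0-\zeta$ is atomless, so $\mu$ is log-concave. $\square$

This proves the theorem. $\square$

Concavity and Condition 1 do not by themselves give a unique estimate. Call a log-concave law *admissible* if either

- its support is $\mathbb R$, or
- its support is a half-line, and its log-density is affine on no unbounded subinterval of the support.

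For example, Laplace and half-normal noise are admissible, while exponential and uniform noise are not.

**Theorem 2.** *(a) Suppose that all $\mu_j$ are log-concave with support $\mathbb R$, or that they all equal one admissible law. Then $\log P_\theta(\pi)$ is strictly concave along every line whose direction is not constant on the alternatives in $\pi$. The MLE exists and is unique if and only if Condition 1 holds.*

*(b) If the common noise law is atomless and not admissible, some profile satisfying Condition 1 has more than one MLE.*

**Proof.** We use the equality case of the Prékopa-Leindler inequality, due to Dubuc [8] (see also [3]). Let $A,B,C$ be nonnegative functions on $\mathbb R^k$ with finite positive integrals, such that $C(\frac{x+y}2)^2\ge A(x)B(y)$ for all $x,y$. If $(\int C)^2=\int A\int B$, then $A(x)=\kappa B(x+b)$ almost everywhere, for some $\kappa>0$ and $b\in\mathbb R^k$.

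(a) After negating utilities and reversing rankings if necessary, all supports are unbounded above. In particular, all ranking probabilities are positive. Choose densities $f_j=e^{\varphi_j}$ that are continuous and positive in the interior of the support and zero elsewhere. Relabel so that $\pi=(1,\dots,k)$, and put
$$
\mathcal K=\{x:x_1>\dots>x_k\},\qquad A_\theta(x)=\mathbf 1_{\mathcal K}(x)\prod_{j\le k}f_j(x_j-\theta_j).
$$

Suppose the concavity inequality is an equality at the midpoint of $\theta$ and $\theta'$. Dubuc's theorem gives $A_\theta(x)=\kappa A_{\theta'}(x+b)$ almost everywhere. The two sides are positive on open convex sets, which must therefore be the same set $\Omega$. By continuity the identity holds throughout $\Omega$.

For large $t$, the left side is positive at $x+t\mathbf 1$ exactly when $x\in\mathcal K$. The right side is positive there exactly when $x+b\in\mathcal K$. Hence $\mathcal K=\mathcal K-b$, so $b$ is a multiple of $\mathbf 1$. After shifting $\theta'$ we may take $b=0$.

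Now $\sum_j[\varphi_j(x_j-\theta_j)-\varphi_j(x_j-\theta'_j)]$ is constant on $\Omega$. Each summand is therefore constant on the corresponding projection of $\Omega$. That projection contains a right half-line, and it equals $\mathbb R$ when all supports do.

If $\theta_j\ne\theta'_j$, the right derivative of $\varphi_j$ is both periodic and monotone on a half-line, or on $\mathbb R$, and so is constant there. On a half-line this contradicts admissibility, and on $\mathbb R$ it contradicts integrability. Thus $\theta_j=\theta'_j$ for all $j\le k$, which proves strict concavity.

Under Condition 1, a vector that is constant on every ranking is constant everywhere. Together with (1), this gives a unique MLE. If Condition 1 fails for some subset, lowering the scores in that subset never decreases $l$, so there is no unique MLE.

(b) Laws that are not log-concave are treated in Section 4.3. Two cases remain.

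Suppose the support is an interval of finite length $\Delta$. Choose $s>0$ with $G(s)=2/3$ and an integer $L$ with $Ls>\Delta$. Form two disjoint paths of $L+1$ alternatives. Along each path, let every alternative beat its successor twice and lose to it once. These comparisons are all optimized by score differences equal to $s$. Add two comparisons, in which the first alternative of each path beats the last of the other. Condition 1 now holds. Both added comparisons have probability one whenever the offset between the paths is at most $Ls-\Delta$, so the MLE is not unique.

Otherwise, after translation and reflection, the support is $[0,\infty)$ and $1-F(y)=Ce^{-\lambda y}$ for $y\ge y_0$. Then $G(-t)=Ce^{-\lambda t}\,\mathbb Ee^{-\lambda\zeta}$ for $t\ge y_0$, so $g=\log G$ is affine on $(-\infty,-y_0]$. Take $N$ copies each of $1\succ2$ and $3\succ4$, and one copy each of $2\succ3$ and $4\succ1$. In terms of the score differences around this cycle,
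$$
l=Ng(s_1)+g(r_1)+Ng(s_2)+g(r_2),\qquad s_1+r_1+s_2+r_2=0.
$$
By concavity, one maximizer has $s_1=s_2=s$ and $r_1=r_2=-s$, where $G(s)=N/(N+1)$. For large $N$ we have $s>y_0$. Small opposite changes in $r_1$ and $r_2$ then leave $l$ unchanged. $\square$

## 4 Hardness of Parameter Estimation

From now on, all alternatives have the same atomless noise law $\mu$. A total order is *consistent* with $\theta$ if the scores weakly decrease along it. It is *$\varepsilon$-optimal* for $D$ if it is consistent with some $\theta$ such that $l(\theta;D)\ge\max l(\cdot;D)-\varepsilon n$.

**Theorem 3.** *Suppose $\mu$ is not log-concave. There are constants $k$, $C$ and $\varepsilon>0$, depending only on $\mu$, such that the following hold among profiles that satisfy Condition 1 and have rankings of length at most $k$.*

*(a) For every $J\ge1$, some profile with at most $CJ$ alternatives and rankings has $2^J-1$ spurious local maxima, no two of which are consistent with the same total order.*

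*(b) Finding an $\varepsilon$-optimal total order is NP-hard.*

The reduction uses one fixed finite profile that depends on $\mu$, so it needs no computability assumption on $\mu$. The proof occupies the rest of this section.

### 4.1 Gadgets

Let $\mathcal U$ be the set of functions $u:\mathbb R\to[-\infty,\infty)$ such that $e^u$ is continuous and vanishes at infinity. Convergence in $\mathcal U$ means uniform convergence of $e^u$.

A *gadget* is a profile $D$ satisfying Condition 1, with two distinguished alternatives $j\ne j'$ called *terminals*. Its *potential* is
$$
u_D(t)=\max\{l(\theta;D):\theta_j-\theta_{j'}=t\}.
$$
By (1) and uniform continuity, $u_D\in\mathcal U$. Let $\mathcal E_0$ consist of the functions $qu_D+\kappa$, with $q$ a positive rational and $\kappa$ real. Let $\mathcal E$ be the closure of $\mathcal E_0$ in $\mathcal U$.

We repeatedly use the following penalty principle. Let $Y\subseteq\mathbb R^d$ be closed, and let $e^A$ be bounded and uniformly continuous on $\mathbb R\times Y$. Let $e^B$ be continuous on $Y$ and vanish at infinity, with $\max B=0$. Then, uniformly in $t$,
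$$
\sup_{y\in Y}e^{A(t,y)+NB(y)}\ \longrightarrow\ \max_{y:\,B(y)=0}e^{A(t,y)}\qquad(N\to\infty). \tag{2}
$$
This holds because $e^{NB}\to0$ uniformly outside every neighborhood of the compact set $\{B=0\}$.

**Lemma 2.** *The class $\mathcal E$ contains $\gamma$ and every $\log h_{r,s}$. It is closed under sums, positive multiples, addition of constants, reflection, translation, and the operation*
$$
(u\,\square\,v)(t)=\max_y\,[u(y)+v(t-y)].
$$

*Proof.* Repeating rankings lets us represent finitely many members of $\mathcal E_0$ with the same factor $q$. Joining two gadgets in parallel adds their potentials, joining them in series applies $\square$, and exchanging terminals reflects the potential. These constructions preserve Condition 1. The operations are continuous on $\mathcal U$, as are adding constants and $(\lambda,u)\mapsto\lambda u$ for $\lambda>0$. This gives every closure property except translation.

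Pairwise comparisons between the terminals show that
$$
\beta_p=p\log G+(1-p)\log(1-G)
$$
lies in $\mathcal E$ for rational $p\in(0,1)$, and hence for all $p\in(0,1)$. In particular $\gamma\in\mathcal E$.

The maximizers of $\beta_p$ form the set $G^{-1}(\{p\})$. If this is a single point $c$, then (2) gives $N(\beta_p-\max\beta_p)\,\square\,v\to v(\cdot-c)$. There are arbitrarily small positive $c$ of this kind, since $G$ takes uncountably many values on every interval $(0,\delta)$. The translations that preserve $\mathcal E$ form a closed subgroup of $\mathbb R$, with inverses supplied by reflection. This subgroup is therefore $\mathbb R$.

Finally, take the ranking that defines $h_{r,s}$. Its terminals are the distinguished alternative and one other alternative $j'$. For every remaining alternative $i$, add $N$ copies each of $i\succ j'$ and $j'\succ i$. Condition 1 holds because $r,s\ge1$. Up to a constant, the added comparisons contribute $N\sum_i\gamma(\theta_i-\theta_{j'})$. By (2), $\log h_{r,s}\in\mathcal E$. $\square$

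A *spring* is an even function $\Gamma\in\mathcal E$ that is nonincreasing in $|t|$ and satisfies $\Gamma(0)=0>\Gamma(t)$ for $t\neq0$. There is a spring that is finite on any prescribed bounded interval: take the $L$-fold product $\gamma\,\square\cdots\square\,\gamma$ with $L$ large. It is monotone in $|t|$ because a decomposition of $t$ can be scaled toward zero. It is finite on the interval because it is at least $L\gamma(t/L)$.

Call a set *definable* if it is the set of maximizers of some $w\in\mathcal E$ with $w\not\equiv-\infty$. Definable sets are nonempty and compact, and their translates are definable. A *gap* of a set is a pair of its points $z_1<z_2$ with no point of the set between them.

**Lemma 3.** *Let $M$ be definable and $u,v\in\mathcal E$.*

*(i) The function $t\mapsto\max_{y\in M}v(t-y)$ belongs to $\mathcal E$.*

*(ii) If $u$ is finite somewhere on $M$, the set $M'$ of its maximizers over $M$ is definable.*

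*(iii) If $z_1<z_2$ is a gap of $M$, then $\{z_1,z_2\}$ is definable.*

*Proof.* Let $w$ define $M$, with $\max w=0$. Part (i) follows by applying (2) to $Nw\,\square\,v$.

For (ii), normalize $\max_Mu=0$. In $(Nu+N'w)\,\square\,\gamma$, let $N'\to\infty$ and then $N\to\infty$. Applying (2) with $Y=\mathbb R$ and then with $Y=M$ shows that $\max_{y\in M'}\gamma(t-y)$ belongs to $\mathcal E$. Its set of maximizers is $M'$.

For (iii), take a spring $\Gamma$ that is finite at $z_2-z_1$. The function $\Gamma(t-z_1)+\Gamma(t-z_2)$ has equal finite values at $z_1$ and $z_2$, and smaller values outside $[z_1,z_2]$. Apply (ii). $\square$

### 4.2 Two states that prefer to disagree

To encode a cut, we need a two-point domain and a potential that rewards two variables for choosing different points. A failure of concavity supplies a two-point domain at once. The reward, however, must act at exactly the distance between the two points. We arrange this by building a second domain at most half as wide as the first.

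**Lemma 4.** *If $\mu$ is not log-concave, there are $b>0$ and an even $\Psi\in\mathcal E$ such that $\{-b,b\}$ is definable and $-\infty<\Psi(0)<\Psi(2b)$.*

*Proof. The first domain.* By Lemma 1, some $g=\log h_{r,s}$ is not concave. Since $h_{r,s}$ is continuous, there are $c,d$ with $2g(c)<g(c-d)+g(c+d)$. The maximizers of $t\mapsto g(c+t)+g(c-t)$ form a symmetric definable set that omits zero. By Lemma 3(iii), $\{-a,a\}$ is definable for some $a>0$.

Fix a spring $\Gamma$ that is finite on $[-a,a]$. By Lemma 3(i),
$$
V(t)=\max\{\Gamma(t-a),\Gamma(t+a)\}=\Gamma(|t|-a)
$$
belongs to $\mathcal E$.

*The second domain.* We claim that some definable set has a gap of length at most $a$. Let $Z$ be the set of maximizers of $\Gamma(z)+\Gamma(z-a)$. It is definable, contained in $[0,a]$, and symmetric about $a/2$. There are three cases.

1. If $Z$ is not an interval, it has such a gap.
2. Suppose $Z=[z_0,a-z_0]$ with $0<z_0\le a/2$. The maximizers of $\Gamma+V$ form $Z\cup(-Z)$, which has a gap of length $2z_0\le a$.
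3. Suppose $Z=[0,a]$. Then $\Gamma(a)=2\Gamma(a/2)$, so $V(0)<V(a/2)$. The maximizers of $V$ over the definable set $[-a/2,a/2]$ form a symmetric definable set that omits zero. It has a gap of length at most $a$.

By Lemma 3(iii) and translation, $\{-b,b\}$ is definable for some $b$ with $0<2b\le a$.

*The reward.* Let $L\ge2$ be an integer nearest to $a/b$, and put $v_i=V(a-2bi)$ for $0\le i\le L$. These numbers are finite, with $v_0=0$ and $v_1=\Gamma(2b)<0$. The point $a-2bL$ is within $b$ of $-a$, so
$$
v_L\ge\Gamma(b)\ge\Gamma(2b)>Lv_1.
$$
A concave sequence with $v_0=0$ would satisfy $v_L\le Lv_1$. Hence $v_{i-1}+v_{i+1}>2v_i$ for some $0<i<L$. Take
$$
\Psi(t)=V(a-2bi+t)+V(a-2bi-t).\qquad\square
$$

### 4.3 Local maxima and the reduction

Let $U\in\mathcal E$ have maximum $0$, attained exactly at $\pm b$. Normalize $\Psi(0)=0$ and $\Psi(\pm2b)=1$.

**Proof of Theorem 3(a).** Take a spring $\Gamma$ that is finite at $2b$. For large $N$, the function $u=NU+\Gamma(\cdot-b)$ satisfies
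$$
u(0)<\max_{t\le0}u(t)<\max_{t\ge0}u(t).
$$
These strict inequalities survive approximation in $\mathcal U$, so they hold for the potential of an actual gadget.

Join $J$ copies of this gadget at their second terminal. In each copy, choose a half-line, maximize the potential over it, and set the internal scores optimally. The maximizers are interior to their half-lines, so each of the $2^J$ choices gives a local maximum. Only the all-positive choice is global. Two different choices put some first terminal on opposite sides of the shared terminal. $\square$

**Remaining case of Theorem 2(b).** Approximating $U$ gives a gadget whose potential satisfies $u(0)<\min\{u(-b),u(b)\}$. Join it in parallel with a copy whose terminals are exchanged. The resulting potential is even and is not maximized at zero, so the MLE is not unique. $\square$

**Proof of Theorem 3(b).** There is a constant $\rho<1$ for which it is NP-hard to find a cut of size at least $\rho\,\mathrm{OPT}$ in a graph, where $\mathrm{OPT}$ is the size of a maximum cut [1, 14]. Put $\eta=(1-\rho)/6$ and
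$$
W(z,z')=NU(z)+NU(z')+\Psi(z-z').
$$
For signs $\sigma,\sigma'\in\{\pm1\}$ we have $W(\sigma b,\sigma'b)=\mathbf 1[\sigma\ne\sigma']$.

The function $\Psi$ is bounded above and continuous at $0$ and $\pm2b$. The function $U$ is bounded away from zero outside any neighborhood of $\{\pm b\}$. So we can fix $N$ such that $W(z,z')\le\mathbf 1[\sigma\ne\sigma']+\eta/2$ whenever $\sigma z\ge0$ and $\sigma'z'\ge0$.

Approximate the three terms of $W$ by members of $\mathcal E_0$. Join the three gadgets in a triangle on alternatives $o,v,v'$, obtaining a fixed profile $D_*$ with $n_*$ rankings. Let $\widetilde W(z,z')$ be the maximum of $q\,l(\theta;D_*)+\kappa$ subject to $\theta_v-\theta_o=z$ and $\theta_{v'}-\theta_o=z'$. For a close enough approximation and suitable constants $q>0$ and $\kappa$,
$$
\begin{aligned}
\widetilde W(z,z')&\le\mathbf 1[\sigma\ne\sigma']+\eta\qquad\text{if }\sigma z\ge0,\ \sigma'z'\ge0,\\
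\widetilde W(\sigma b,\sigma'b)&\ge\mathbf 1[\sigma\ne\sigma']-\eta .
\end{aligned}\tag{3}
$$

Let $H$ be a graph with $e$ edges and no isolated vertices. Create one alternative $o$ and one alternative per vertex. For every edge $vv'$, attach a copy of $D_*$ to $o,v,v'$, with fresh internal alternatives. The resulting profile $D_H$ has $n_0=n_*e$ rankings of bounded length and satisfies Condition 1.

Define $\theta^\circ$ by putting $o$ at zero and the vertices at $\pm b$ according to a maximum cut. For the internal scores, use one fixed optimal assignment for each of the four sign patterns. Then
$$
\|\theta^\circ\|_\infty=O(1),\qquad P_{\theta^\circ}(\pi)=\Omega(1)\ \text{ for every }\pi\text{ in }D_H. \tag{4}
$$
By (3), $q\,l(\theta^\circ;D_H)+\kappa e\ge\mathrm{OPT}-\eta e$.

A total order defines a cut, by separating the vertices above $o$ from those below it. If the order is consistent with $\theta$, then (3) shows that this cut has size at least $q\,l(\theta;D_H)+\kappa e-\eta e$.

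Set $\varepsilon=\min\{1,\eta/(qn_*)\}$. Since $\mathrm{OPT}\ge e/2$, every order consistent with $\theta$ satisfies
$$
l(\theta;D_H)\ge l(\theta^\circ;D_H)-\varepsilon n_0
\quad\Longrightarrow\quad
\text{cut size}\ge\mathrm{OPT}-3\eta e\ge\rho\,\mathrm{OPT}. \tag{5}
$$
In particular, every $\varepsilon$-optimal order gives such a cut. $\square$

## 5 Results for Total Orders

The gadgets above keep most alternatives out of most rankings. When that is forbidden, we instead add many alternatives, called *anchors*, whose relative order in the data is uniformly random. Most of their fitted scores must then be close together, and they act as a measuring scale for the other alternatives.

In this section $\mu$ has a positive continuous density $f=e^\varphi$. We write $\mu^t$ for the law of $t+\zeta$, and $P_\theta$ for the law of the total order.

We use standard properties of relative entropy [9]. It is additive over products, does not increase under a measurable map (*data processing*), and is jointly lower semicontinuous under weak convergence. Also, for every bounded $\psi$,
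$$
\mathrm{KL}(Q\|P)\ge\mathbb E_Q\psi-\log\mathbb E_Pe^\psi. \tag{6}
$$

**Lemma 5.** *Suppose that the number of anchors is odd, their relative order is uniform under $Q$, and their scores have median zero. For every $\delta>0$, at most $4\,\mathrm{KL}(Q\|P_\theta)/|\gamma(\delta)|$ anchors have $|\theta_j|>\delta$.*

*Proof.* Pair each anchor of score above $\delta$ with a distinct anchor of score at most zero. The comparisons within these disjoint pairs are independent under both laws, and fair under $Q$. A pair with score difference $t$ contributes $-\gamma(t)/2\ge|\gamma(\delta)|/2$ to their relative entropy. Apply data processing, and argue in the same way for scores below $-\delta$. $\square$

### 5.1 Spurious local maxima

**Theorem 4.** *Let $f$ be positive, continuous and not log-concave. Suppose that $f$ is symmetric, or that $|\varphi(y)|=O(e^{\lambda|y|})$ for every $\lambda>0$. Then some profile of total orders satisfies Condition 1 and has a spurious local maximum.*

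The theorem covers Student laws and all finite normal mixtures that are not log-concave.

**Proof.** *A location problem with two minima.* Choose $d>0$ such that $2\varphi(y)<\varphi(y-d)+\varphi(y+d)$ for some $y$. We claim that the convex hull of the points
$$
\big(\varphi(y-d)-\varphi(y),\ \varphi(y+d)-\varphi(y)\big),\qquad y\in\mathbb R,
$$
meets the open positive quadrant. If not, separation gives $w\in[0,1]$ with
$$
w\varphi(y-d)+(1-w)\varphi(y+d)\le\varphi(y)\quad\text{for all }y. \tag{7}
$$
The choice of $d$ excludes $w=1/2$. If $f$ is symmetric, (7) also holds with $1-w$ in place of $w$. Averaging the two inequalities gives a contradiction.

Under the tail hypothesis, assume by reflection that $w>1/2$. Since $f$ is integrable, there is $y_0$ with $\varphi(y_0+d)<\varphi(y_0)$. The increments $\Delta_i=\varphi(y_0+(i+1)d)-\varphi(y_0+id)$ satisfy $\Delta_0<0$ and $(1-w)\Delta_i\le w\Delta_{i-1}$. This is impossible if $w=1$. Otherwise $\Delta_i\le(w/(1-w))^i\Delta_0$, which violates the tail hypothesis.

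The claim follows. Smoothing a finite convex combination gives a law $\nu$ with a bounded, compactly supported density such that $I(t)=\mathrm{KL}(\nu\|\mu^t)$ satisfies
$$
I(0)>\max\{I(-d),I(d)\}. \tag{8}
$$

*Passing to orders.* Take an odd number $K$ of anchors and one more alternative $x$. Let $Q_K$ be the law of the order when the utilities are independent, with law $\mu$ for the anchors and $\nu$ for $x$. Put $\mathcal J_K(\theta)=\mathrm{KL}(Q_K\|P_\theta)$, and let $\tau(\theta)$ be $\theta_x$ minus the median anchor score.

Every total order has positive probability under $Q_K$. So $\mathcal J_K$ tends to infinity with the spread, and the minima below are attained. With the anchors at zero and $\theta_x=\pm d$, data processing gives $\mathcal J_K\le I(\pm d)$. We show that
$$
\liminf_{K\to\infty}\ \min_{\tau(\theta)=0}\mathcal J_K(\theta)\ge I(0). \tag{9}
$$

Consider a sequence of parameter vectors with $\theta_x=0$, median anchor score zero, and $\mathcal J_K$ bounded. By Lemma 5, the empirical distribution function of the anchor utilities converges to $F$ in probability at every point. The fraction of anchors ranked below $x$ thus converges in law to $F(\zeta)$ under $P_\theta$. Under $Q_K$ it converges to $F(Y)$, where $Y\sim\nu$. Since $F$ is injective, data processing and lower semicontinuity give (9).

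*Passing to a profile.* Fix a large $K$. Let $j_-$, $j_0$ and $j_+$ be the minima of $\mathcal J_K$ over $\{\tau\le0\}$, $\{\tau=0\}$ and $\{\tau\ge0\}$. By (8) and (9), $\max\{j_-,j_+\}<j_0$. Suppose $j_+\le j_-$, the other case being symmetric, and let $\theta^+$ attain $j_+$.

Add $\lambda\,\mathrm{KL}(P_{\theta^+}\|P_\theta)$ to $\mathcal J_K$. Since $G$ is strictly increasing, the added term vanishes only at shifts of $\theta^+$. For small $\lambda>0$, the new minima therefore satisfy $j_+<j_-<j_0$.

Up to a constant, the new objective is $\sum_\pi w_\pi(-\log P_\theta(\pi))$, with every $w_\pi>0$. Its terms are nonnegative, so small relative changes in the weights preserve these strict inequalities. Make the weights rational and clear denominators. The resulting profile contains every total order, and its maximizer over $\{\tau\le0\}$ is a spurious local maximum. $\square$

### 5.2 Hardness for Cauchy and Student noise

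**Theorem 5.** *Let $\mu$ be Student's law with a fixed integer number $\alpha\ge1$ of degrees of freedom, so that $\alpha=1$ gives the Cauchy law. There is $\varepsilon'>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an $\varepsilon'$-optimal order, with probability at least $2/3$, on every profile of total orders satisfying Condition 1.*

**Proof.** The density $f$ is even and decreasing in $|y|$, with $f(y)\asymp(1+|y|)^{-\alpha-1}$ and $\varphi'$ bounded. It is not log-concave, so Section 4.3 supplies $D_H=(\pi^1,\dots,\pi^{n_0})$, $\theta^\circ$ and $\varepsilon$.

Call the $N$ alternatives of $D_H$ *originals*, and note that $n_0=O(N^2)$. All asymptotic estimates are for $N\to\infty$, uniformly in $H$, $i$ and $\theta$. We complete each ranking by scattering its missing originals over a very long interval, where their positions say almost nothing about bounded score differences.

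*The construction.* Put
$$
\Lambda=N^{40},\qquad I=[\Lambda,3\Lambda],\qquad W=[2\Lambda-N,2\Lambda+N].
$$
Add $K=2\Lambda^\alpha N^{20}+1$ anchors, so that $m=K+N$. Then
$$
Kf(y)\asymp N^{-20}\ \text{ on }[\Lambda/2,4\Lambda],\qquad K(1-F(\Lambda/2))=O(N^{20}). \tag{10}
$$

Let $S_i$ be the set ranked by $\pi^i$, and let $N_i=N-|S_i|$. Define a law $Q_i$ on total orders by sorting the following utilities.

- Anchors are drawn independently from $\mu$ conditioned to avoid $W$.
- Originals outside $S_i$ are drawn independently from the uniform law $\nu$ on $I\setminus W$.
- Members of $S_i$ are placed in $W$, in the order $\pi^i$.

Let $Q$ be the average of the $Q_i$, and put $\mathcal L(\theta)=\mathbb E_Q\log P_\theta(\pi)$. Finally, set
$$
\chi=\mathrm{KL}\big(\mathrm{Unif}(I)\,\|\,\mu^{2\Lambda}\big)=-\log(2\Lambda)-\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}\varphi=O(\log N).
$$

*Step 1: a good parameter vector.* Let $\theta^*$ put the anchors at zero and each original $j$ at $2\Lambda+\theta^\circ_j$. We claim that
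$$
\mathrm{KL}(Q_i\|P_{\theta^*})\le-\log P_{\theta^\circ}(\pi^i)+N_i\chi+o(1). \tag{11}
$$
Generate the utilities in $S_i$ from the model at $\theta^*$, conditioned to lie in $W$ in the order $\pi^i$. This realizes $Q_i$. By data processing, it suffices to bound the relative entropy of the utilities, which has three parts.

- By (4), the block $S_i$ contributes $-\log P_{\theta^\circ}(\pi^i)+o(1)$.
- By (10), the anchors contribute $-K\log(1-\mu(W))=o(1)$.
- Each remaining original contributes $\mathrm{KL}(\nu\|\mu^{\theta^*_j})=\chi+O(N\log N/\Lambda)$.

Adding these proves (11).

*Step 2: a matching lower bound.* We claim that, for every $\theta$,
$$
\mathrm{KL}(Q_i\|P_\theta)\ge-\log P_\theta(\pi^i)+N_i\chi-o(1). \tag{12}
$$
Let $Q'$ and $P'$ be the laws of the order outside $S_i$ under $Q_i$ and $P_\theta$. The orders inside and outside $S_i$ are independent under both laws. By data processing, it suffices to show $\mathrm{KL}(Q'\|P')\ge N_i\chi-o(1)$.

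We may assume that $\mathrm{KL}(Q'\|P')\le N_i\chi$, and shift the median anchor score to zero. By Lemma 5, all but $O(N\log N)$ anchors then have $|\theta_j|\le1$.

Divide $I$ into $T=N^4$ equal cells $I_s=[y_s,y_{s+1})$, for $0\le s<T$. Each has length $2N^{36}$. Put $\delta=N^{32}$ and $I_s^+=[y_s-\delta,y_{s+1}+\delta]$. Let $A(y)$ count the anchors with utility above $y$, and let $\mathcal G$ be the event
$$
A(y_s-\delta)>K(1-F(y_s))>A(y_s+\delta)\qquad\text{for all }0\le s\le T.
$$

Under either utility law, at each of the points $y=y_s\pm\delta$, the count $A(y)$ is a sum of independent indicators. Its mean is $K(1-F(y))+O(N\log N)=O(N^{20})$. By (10), the means satisfy the inequalities in $\mathcal G$ with margin $\Omega(N^{12})$. Bernstein's inequality shows that $\mathcal G$ fails with probability $e^{-\Omega(N^4)}$.

For an original $j\notin S_i$, let $s_j$ be the index of the cell containing $F^{-1}(1-A(X_j)/K)$. Put $s_j=*$ if there is no such cell. The vector $\mathbf s=(s_j)$ is a function of the order outside $S_i$. On $\mathcal G$,
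$$
X_j\in[y_s+\delta,y_{s+1}-\delta]\ \Longrightarrow\ s_j=s\ \Longrightarrow\ X_j\in I_s^+. \tag{13}
$$
Under $Q'$, the law of $\mathbf s$ is therefore within total variation distance $O(N^{-3})$ of the uniform law on $\{0,\dots,T-1\}^{N_i}$.

Let $\bar\theta_j$ be the point of $[\Lambda-\delta,3\Lambda+\delta]$ nearest to $\theta_j$, and put $p_j(s)=\mu^{\bar\theta_j}(I_s^+)$. Since $f$ decreases in $|y|$, we have $p_j(s)\ge\mu^{\theta_j}(I_s^+)$. Also $N^{-O(1)}\le p_j(s)\le1$. By (13), every $\mathbf s$ with no entry $*$ satisfies
$$
P'(\mathbf s)\le\prod_jp_j(s_j)+e^{-\Omega(N^4)}\le(1+o(1))\prod_jp_j(s_j).
$$

Define $\psi(\mathbf s)=-\sum_j\log(Tp_j(s_j))$ for these vectors, and $\psi=-\log N$ otherwise. Then $\mathbb E_{P'}e^\psi\le1+o(1)$ and $|\psi|=O(N\log N)$. By (6),
$$
\mathrm{KL}(Q'\|P')\ge-\sum_j\frac1T\sum_s\log(Tp_j(s))-o(1). \tag{14}
$$

The function $\varphi(\cdot-\bar\theta_j)$ has total variation $O(\log N)$ on $[\Lambda-\delta,3\Lambda+\delta]$, and each point lies in at most two enlarged cells. Bounding $p_j(s)$ by $|I_s^+|$ times the largest density on $I_s^+$ gives
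$$
\frac1T\sum_s\log(Tp_j(s))\le\log(2\Lambda)+\frac1{2\Lambda}\int_I\varphi(y-\bar\theta_j)\,dy+O(N^{-4}\log N).
$$
Since $\varphi$ is even and decreasing in $|y|$, the integral is largest when $\bar\theta_j=2\Lambda$. The right side is thus at most $-\chi+O(N^{-4}\log N)$. Substituting in (14) proves (12).

Subtract (11) from (12) and average over $i$. For every $\theta$, this yields
$$
\mathcal L(\theta^*)-\mathcal L(\theta)\ge\frac{l(\theta^\circ;D_H)-l(\theta;D_H)}{n_0}-o(1), \tag{15}
$$
where $l(\theta;D_H)$ depends only on the scores of the originals.

*Step 3: a profile of polynomial size.* Let $D'$ consist of $n=m^{14}$ independent draws from $Q$.

For large $N$, every ordered pair of alternatives appears in that order with $Q$-probability at least $2/m$. For two anchors the probability is $1/2$, and for an anchor and an original it is $\Omega(\Lambda^{-\alpha})$. For two originals it is at least $1/(2n_0)$, because some ranking of $D_H$ omits at least one of them.

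So with probability $1-o(1)$, every ordered pair appears at least $n/m$ times in $D'$. Then Condition 1 holds, and every $\theta$ with spread $R$ satisfies
$$
l(\theta;D')\le\frac nm\log G(-R),\qquad\text{where }G(-R)=O(1/R).
$$
Since $l(0;D')=-n\log m!$, every $\theta$ within $n$ of the optimal value has $R\le e^{m^3}$. After a shift it lies in the cube $B=[-e^{m^3},e^{m^3}]^m$, which also contains $\theta^*$.

Restricting the utilities to $[0,1]$ shows that $|\log P_\theta(\pi)|=O(m^4)$ on $B$. Since $\varphi'$ is bounded, $\log P_\theta(\pi)$ is $O(m)$-Lipschitz in the maximum norm. The cube has an $m^{-2}$-net of size $e^{O(m^4)}$. At each net point, Hoeffding's inequality bounds the probability that $|l(\theta;D')/n-\mathcal L(\theta)|>m^{-1/2}$ by $e^{-\Omega(m^5)}$. Hence, with probability $1-o(1)$,
$$
\sup_{\theta\in B}\big|l(\theta;D')/n-\mathcal L(\theta)\big|=o(1).
$$

Take $\varepsilon'=\varepsilon/2$. On these events, every $\theta$ within $\varepsilon'n$ of the optimal value for $D'$ satisfies $\mathcal L(\theta^*)-\mathcal L(\theta)\le\varepsilon/2+o(1)$. By (15), it satisfies the premise of (5) for large $N$. Any order consistent with it therefore gives a cut of size at least $\rho\,\mathrm{OPT}$.

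For integer $\alpha$, the function $F$ is elementary. Inverting it to polynomially many bits samples $D'$ in polynomial time, with total variation error $o(1)$. An algorithm as in the statement would thus approximate maximum cut within the factor $\rho$ in randomized polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
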